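# How Many Rounds Does LDP Hide a Record? A Threshold Law for Active Membership Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client can protect its records by perturbing each one with local differential privacy (LDP) before computing gradients. Existing analyses of dishonest servers in this setting treat a single round. Training uses the same records many times, however, and privacy accounting stops giving a guarantee once the number of rounds reaches the number of records.

We characterize the multi-round game for every $\varepsilon$-LDP mechanism and every data distribution. One geometric quantity governs it: the distance, in an explicit kernel, from the target to the span of other random records. For fixed $\varepsilon$ and a server holding a list of candidate records, this distance determines the optimal advantage up to a polylogarithmic change in the dataset size, and a polynomial-time attack attains it. Without a list, the same law holds with one further factor, the entropy of a record. For $d$-dimensional records and $n=d^a$ with non-integer $a$, the best accurate mechanism survives $n^{\lceil a\rceil+o(1)}$ rounds. A standard mechanism with the same privacy budget and the same order of error fails after about $n$ rounds.

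## 1 Introduction

In federated learning (FL), the server chooses the model on which a client computes gradients. A dishonest server can design that model to find out whether a target record is in the client's dataset. This is an *active membership inference* (AMI) attack. A common defense is to pass every record through an LDP mechanism first.

Nguyen, Vu, Nguyen and Thai (2025) asked whether low-complexity attacks provably succeed against this defense, and what resisting them costs in utility. For one round, they bound the advantage of two attacks from below, and that of every attack from above by $(e^\varepsilon-1)/(e^\varepsilon+1)$. These bounds are far apart on datasets of $n\gg e^\varepsilon$ records. For example, their lower bound for randomized response is then negative.

In that regime one round is in fact safe. A summed gradient forgets which record produced which report, so amplification by shuffling applies (Feldman et al., 2021). With fresh noise in each of $k$ rounds, composition bounds the advantage by $\tilde O(\sqrt{ke^\varepsilon/n})$. This says nothing beyond about $n$ rounds. It does not supply an attack there either, because it is designed for an adversary who knows all the other records.

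This paper determines what happens for every $k$. We contribute the following.

- We give a polynomial-time attack against any LDP mechanism, for a server that holds a list of candidate records (Theorem 1). A matching bound holds for all adaptive, computationally unbounded servers (Theorem 2). Neither bound depends on the alphabet sizes.
- We extend the law to servers that know only the data distribution (Theorem 3).
- We find how long an accurate mechanism can hide a record on the hypercube (Theorem 4). Privacy budget and accuracy do not determine this number, even up to a fixed polynomial.

The main tool is a dimension-free inequality that compares the shuffled reports of two *arbitrary* datasets through their moments (Lemma 2).

## 2 Background and Related Works

**Local differential privacy.** Let $\mathcal X$ and $\mathcal Y$ be finite, and let $M_x$ be the law of the report $\mathcal M(x)\in\mathcal Y$.

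**Definition 1.** $\mathcal M$ is $\varepsilon$-LDP if $M_x\le\lambda M_{x'}$ for all $x,x'\in\mathcal X$, where $\lambda=e^\varepsilon$.

**Membership inference in FL.** Active attacks go back to Nasr et al. (2019). The game with LDP is due to Nguyen et al. (2023). Linear attacks on $d$ released means have a threshold near $n=d$ (Sankararaman et al., 2009; Dwork et al., 2015). A recent preprint (arXiv:2612.15990) studies how the grouping of unknown records affects reconstruction from repeated noisy aggregates of a fixed query. Our candidate list is the supersample of Steinke and Zakynthinou (2020).

**Shuffled reports.** Amplification bounds compare datasets that differ in one record (Balle et al., 2019; Feldman et al., 2021). We borrow their decomposition of a report into a common "blanket" and a remainder. Su et al. (2025) analyze optimal re-identification of a message in one shuffle. Han and Niles-Weed (2024) compare a permutation mixture with its i.i.d. counterpart, and with a mixture differing in one component.

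**Moment matching.** Daskalakis et al. (2015), building on expansions of Roos, use matching moments to cover Poisson multinomial distributions, with bounds that depend on the alphabet size. Chen et al. (2021) use moment matching for Poisson mixtures in privacy lower bounds. We need a bound that is independent of the alphabet and quadratic in the moment differences, so that it survives multiplication by $k$. To our knowledge, no earlier work characterizes the multi-round game.

## 3 AMI Attacks over Many Rounds

### 3.1 AMI threat models

Let $n\ge2$ and $k\ge1$. The server knows $\mathcal M$ and the data distribution $\mathcal D$.

1. The challenger draws $T,X_1,\dots,X_n$ independently from $\mathcal D$, and a fair bit $b$. If $b=1$, it replaces $X_1$ by $T$. The client holds $D=(X_1,\dots,X_n)$ and the server receives $T$.
2. In each of $k$ rounds the server sends a model, which may depend on everything it has seen. The client draws fresh reports $Y_i\sim M_{X_i}$ and returns the sum of their gradients.
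3. The server outputs $b'$. Its advantage is $2\Pr[b'=b]-1$.

Write $\mathbf{Adv}(n,k)$ for the optimal advantage. For $k=1$ this is the game of Nguyen et al. (2025), except that they exclude repeated records. The difference vanishes when records carry long random identifiers that $\mathcal M$ ignores.

Every summed gradient is a function of the round's *histogram* of reports. Conversely, a linear model on one-hot encodings returns that histogram. An optimal server therefore sees exactly the $k$ histograms.

In the **list game**, the server also receives a list $\Lambda$ of length $\ell\ge n$. It contains the client's records other than the planted target, padded with fresh draws and randomly ordered. Thus $T$ and the entries of $\Lambda$ are i.i.d. and independent of $b$. Write $\mathbf{Adv}^{\rm list}(n,k)$ for the optimum when $\ell=2n-1$. A longer list cannot help, since the server can pad the list itself.

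### 3.2 Moment features and exposure

Fix any mixture $Q$ of the laws $M_x$, and discard outputs of probability zero. Then $\lambda^{-1}Q\le M_x\le\lambda Q$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(Q)$, and put
$$r_x=M_x/Q-1\in\mathcal H,\qquad \kappa(x,x')=\langle r_x,r_{x'}\rangle .$$
We have $\|r_x\|^2\le\lambda$, and $\langle f,r_x\rangle=\mathbb E f(\mathcal M(x))$ for $f\in\mathcal H$.

For real $m\ge2\lambda$, define the feature map
$$\phi_m(x)=\bigoplus_{j\ge1}m^{-j/2}r_x^{\otimes j},\qquad \langle\phi_m(x),\phi_m(x')\rangle=\frac{\kappa(x,x')}{m-\kappa(x,x')}. \tag{1}$$
In particular $\|\phi_m(x)\|^2\le2\lambda/m\le1$.

**Definition 2 (Exposure).** Let $v_m(T;\Lambda)$ be the squared distance from $\phi_m(T)$ to $\operatorname{span}\{\phi_m(x):x\in\Lambda\}$. For integer $m\ge2\lambda$, set
$$F(m,k)=\Pr\big[k\,v_m(T;X_1,\dots,X_m)\ge1\big],$$
where $T,X_1,\dots,X_m$ are independent draws from $\mathcal D$.

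One can estimate $F$ by sampling records and solving a linear system in the kernel (1).

### 3.3 Moment-based AMI adversary

The adversary $\mathcal A_{\sf Mom}$ plays the list game with a parameter $m$. Let $J_0=1+\lfloor\ln k\rfloor$.

**Initialization.** Compute the component $w=\sum_{x\in\Lambda\cup\{T\}}c_x\phi_m(x)$ of $\phi_m(T)$ orthogonal to the features of $\Lambda$. Put $v=\|w\|^2=v_m(T;\Lambda)$. Whichever candidates the client holds,
$$\sum_{i=1}^n\langle w,\phi_m(X_i)\rangle=bv. \tag{2}$$
This is the decorrelating detector of Lupas and Verdú (1989), applied in feature space.

**Attack.** In every round, send a linear layer on the frozen features $r_x(y)^u$, for $x\in\Lambda\cup\{T\}$ and $u\le J_0$. Its gradient consists of the power sums $\sum_i r_x(Y_i)^u$. For a block of $j\le J_0$ rounds with reports $Y_{a,i}$, and for $f=r_x$, Newton's identities turn these sums into
$$U_j(f^{\otimes j})=(-1)^{j-1}\operatorname{Re}\,[t^j]\prod_{a=1}^j\prod_{i=1}^n\big(1+t\omega^af(Y_{a,i})\big). \tag{3}$$
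Here $\omega$ is a primitive $j$-th root of unity and $[t^j]$ extracts a coefficient. The use of roots of unity follows Good's (1975) formula for cumulants. Let $\bar U_j$ be the average over $\lfloor k/j\rfloor$ disjoint blocks.

**Guess.** If $kv<1$, guess at random. Otherwise output 1 exactly when
$$\sum_{j\le J_0}m^{-j}\sum_xc_x\bar U_j(r_x^{\otimes j})>v/2 .$$

Given the values of $r_x$ and $\kappa$, the server uses $k\cdot\mathrm{poly}(\ell,\log k)$ arithmetic operations. If $\mathcal M$ perturbs bits independently and $Q=M_{x_0}$ for a fixed record $x_0$, then both $1+r_x$ and $1+\kappa$ are explicit products over the bits.

## 4 Privacy Leakage Analysis

Throughout, $\mathcal M$ is any $\varepsilon$-LDP mechanism, $\mathcal D$ is any distribution, $m\ge2\lambda$ is an integer, and $C$ is an absolute constant.

### 4.1 Servers with a candidate list

**Theorem 1.** *If $m\ge\max(\ell,22\lambda n)$, then $\mathcal A_{\sf Mom}$ has advantage at least*
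$$F(m,k)-720\,\lambda n/m .$$
*(Proof in Appx. B)*

**Theorem 2.** *For all $n,k,m$,*
$$\mathbf{Adv}(n,k)\le\mathbf{Adv}^{\rm list}(n,k)\le F(m,k)+C\lambda^{5/2}\ln(2nk)\sqrt{m/n}.$$
*The bound also holds with $F(m,k)$ replaced by $p_V=\Pr[k\operatorname{dist}^2(\phi_m(T),V)\ge1]$, for any subspace $V$ of dimension at most $m$. (Proof in Appx. D)*

The idea behind Theorem 2 is that unexposed records lie near a space of dimension $m$. Revealing their noisy feature sum then costs only $\tilde O_\varepsilon(m)$ nats. By Lemma 2, datasets with nearly equal feature sums produce nearly the same histograms, so the $k$ rounds add little more. This information is spread over $2n$ candidates.

**Remark 1. The threshold law.** Let $\delta\in(0,1)$ and $L=C^2\lambda^5\ln^2(2nk)/\delta^2$. Whenever $\lfloor n/L\rfloor\ge2\lambda$,
$$F\big(\lceil720\lambda n/\delta\rceil,k\big)-\delta\ \le\ \mathbf{Adv}^{\rm list}(n,k)\ \le\ F\big(\lfloor n/L\rfloor,k\big)+\delta. \tag{4}$$
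We can also use $m=\lfloor n/L\rfloor$ in both theorems. Whatever an unbounded adaptive server achieves against $n$ records, $\mathcal A_{\sf Mom}$ then achieves within $2\delta$ against $\lfloor\delta m/(720\lambda)\rfloor$ records. It uses the same number of rounds and never changes its model.

**Remark 2. Comparison with privacy accounting.** We have $F(m,k)=0$ for $m>2\lambda k$. For fixed $\varepsilon$, Theorem 2 thus recovers the $\tilde O(\sqrt{k/n})$ bound from shuffling and composition. Unlike that bound, it remains informative for $k\gg n$.

### 4.2 Servers that know only the distribution

**Theorem 3.** *(a) Let $H=1+H(\mathcal D)$, where $H(\mathcal D)\le\ln|\mathcal X|$ is the entropy of one record. Then*
$$\mathbf{Adv}(n,k)\ge F(m,k)-C(\lambda nH/m)^{1/7}.$$

*(b) Suppose a transitive group of permutations of $\mathcal X$ preserves $\mathcal D$ and $\kappa$. If $m\ge22\lambda n$ and $F(m,k)>0$, then*
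$$\mathbf{Adv}(n,k)\ge1-\frac{C\lambda n}{m\,F(m,k)}.$$
*(Proof in Appx. E)*

Hence (4) holds for $\mathbf{Adv}(n,k)$ as well, with $O(\lambda nH/\delta^7)$ as the first argument on the left. Part (b) removes the entropy factor in symmetric cases. These include generalized and bitwise randomized response on uniform data, with $Q$ uniform.

**Remark 3. Scope.** Theorem 2 is informative only when $e^\varepsilon$ is at most a small power of $n$. The attacks of Theorem 3 are not claimed to be efficient. A client that reuses one noisy copy of its data is playing the game with $k=1$.

## 5 Case Study: How Long Can an Accurate Mechanism Last?

Let $\mathcal D$ be uniform on $\{\pm1\}^d$. Call $\mathcal M$ *$\sigma$-accurate* if some decoder $\psi:\mathcal Y\to\mathbb R^d$ satisfies, for all $x$,
$$\mathbb E\,\psi(\mathcal M(x))=x,\qquad \mathbb E\|\psi(\mathcal M(x))\|^2\le\sigma^2d^2 .$$
For fixed $\varepsilon$, the order $d^2$ is optimal (Duchi et al., 2018). With $\beta=\tanh(\varepsilon/2)$, two standard $\varepsilon$-LDP mechanisms attain it.

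- The **coordinate mechanism** picks $c\in[d]$ uniformly. It reports $c$ and a sign with mean $\beta x_c$.
- The **halfspace mechanism** of Duchi et al. reports $y\in\{\pm1\}^d$ with probability $2^{-d}(1+\beta\operatorname{sign}\langle x,y\rangle)$. Here $d$ is odd.

**Theorem 4.** *Fix $\varepsilon,\sigma>0$ and a non-integer $a>0$. Let $j=\lceil a\rceil$, $n=\lfloor d^a\rfloor$ and $d\to\infty$.*

1. *Against every $\sigma$-accurate $\varepsilon$-LDP mechanism, an attack without a list has advantage $1-o(1)$ when $k/n^j\to\infty$.*
2. *The coordinate mechanism is $(1/\beta)$-accurate, and $\mathbf{Adv}^{\rm list}(n,k)=o(1)$ when $k\le n^j/\ln^{4j}n$.*
3. *The halfspace mechanism is $O(1/\beta)$-accurate, but an attack without a list has advantage $1-o(1)$ when $k/n\to\infty$.*

*Both attacks run in polynomial time, given $\psi$. (Proof in Appx. F)*

**Remark 4. The role of higher moments.** At $n=d^{2.5}$, the two mechanisms fail after about $n$ and $n^3$ rounds. The expected histogram of the coordinate mechanism has only $d$ degrees of freedom, too few to separate $n$ records. Each record reports exactly once per round, so the fluctuations of the histogram also depend on the dataset. Those of order $j$ reveal about $d^j$ further statistics, and measuring them takes about $n^j$ rounds.

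## 6 Conclusion

Under repeated local randomization, a record becomes exposed once the number of rounds exceeds the reciprocal of its squared distance to the span of other records in the kernel (1). Up to the stated changes in dataset size, this criterion is necessary and sufficient. It remains open to remove the polynomial dependence on $e^\varepsilon$, and to decide when a server without a list can attain the law efficiently.

## Impact Statement

The exposure curve lets a client compare mechanisms and limit its participation before training starts. Our guarantees concern average advantage on i.i.d. data. They do not replace differential privacy against an adversary who knows the other records.

## A Appendix

- Appendix B analyzes the estimator and proves Theorem 1.
- Appendix C proves the moment-matching inequality.
- Appendices D, E and F prove Theorems 2, 3 and 4.

Tensors carry the Hilbert–Schmidt norm, so $\mathcal H^{\otimes j}\subset L^2(Q^j)$. Information is measured in nats.

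## B Proof of Theorem 1

**Lemma 1.** *Fix any dataset $x_1,\dots,x_n$.*

*(a) The statistic (3) extends linearly to all symmetric $K\in\mathcal H^{\otimes j}$, and*
$$\mathbb E\,U_j(K)=\sum_i\langle K,r_{x_i}^{\otimes j}\rangle,\qquad \operatorname{Var}U_j(K)\le(11\lambda n)^j\|K\|^2 .$$

*(b) Let $m\ge22\lambda n$, and let $w=(w_j)_{j\ge1}$ lie in the span of the features $\phi_m$. Then $\hat S(w)=\sum_{j\le J_0}m^{-j/2}\bar U_j(w_j)$ satisfies*
$$\mathbb E\Big(\hat S(w)-\sum_i\langle w,\phi_m(x_i)\rangle\Big)^2\le\frac{90\lambda n}{mk}\|w\|^2 .$$

*Proof.* (a) For $\alpha=(a,i)\in[j]\times[n]$, write $\omega_\alpha=\omega^a$. The extension is
$$U_j(K)=(-1)^{j-1}\operatorname{Re}\sum_{|A|=j}\Big(\prod_{\alpha\in A}\omega_\alpha\Big)K(Y_A),$$
which depends only on the $j$ histograms.

First take $K=f^{\otimes j}$, and put $p_\alpha=p_i=\langle f,r_{x_i}\rangle$. Since $\prod_a(1+\omega^az)=1-(-z)^j$, the product in (3) equals
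$$\prod_i\big(1-(-tp_i)^j\big)\cdot\prod_\alpha\Big(1+\sum_{u\ge1}(-1)^{u-1}(t\omega_\alpha)^u\,(f(Y_\alpha)-p_\alpha)\,p_\alpha^{u-1}\Big).$$
The first factor has no terms of degrees $1,\dots,j-1$. So $U_j-\sum_ip_i^j$ is the real part of a sum, with coefficients of modulus one, of the terms
$$\prod_{\alpha\in A}(f(Y_\alpha)-p_\alpha)\,p_\alpha^{u_\alpha-1},\qquad A\neq\emptyset,\quad u_\alpha\ge1,\quad\sum_{\alpha\in A}u_\alpha=j .$$

Tensor powers span the symmetric tensors, so this expansion extends linearly to every $K$. Each term is then obtained by evaluating $K$ at $j$ independent reports, averaging out $j-|A|$ of them and centering in the others. These operations are orthogonal projections, and $M_x\le\lambda Q$. Each term therefore has mean zero and second moment at most $\lambda^j\|K\|^2$.

Terms with different $A$ are orthogonal. There are at most $(en)^j$ sets $A$, each with at most $2^j$ choices of $(u_\alpha)$. The variance is thus at most $(4e\lambda n)^j\|K\|^2$.

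(b) Put $\vartheta=11\lambda n/m\le1/2$. For $j\le J_0\le k$ we have $\lfloor k/j\rfloor\ge k/(2j)$. The Minkowski and Cauchy–Schwarz inequalities give
$$\operatorname{Var}\hat S(w)\le\frac2k\|w\|^2\sum_{j\ge1}j\vartheta^j\le\frac{88\lambda n}{mk}\|w\|^2 .$$
The squared bias is at most
$$n^2\|w\|^2\sum_{j>J_0}(\lambda/m)^j\le\frac{2\lambda n^2}{m}(22n)^{-J_0}\|w\|^2\le\frac{2\lambda n}{mk}\|w\|^2.\qquad\square$$

*Proof of Theorem 1.* The statistic of $\mathcal A_{\sf Mom}$ is $\hat S(w)$. Condition on $T,\Lambda,b$ and $D$. If $kv\ge1$, then (2), Lemma 1(b) and Markov's inequality give
$$\Pr[b'\ne b]\le\frac{360\lambda n}{mkv}\le\frac{360\lambda n}{m}. \tag{5}$$
Since $\ell\le m$, the event $kv\ge1$ has probability at least $F(m,k)$. Off this event the guess is correct with probability $1/2$. $\square$

## C Moment Matching for Shuffled Datasets

For a dataset $D=(x_1,\dots,x_n)$, let $P_D$ be the law of one round's histogram. Let $\tilde P_D$ be the law of the histogram of $n$ i.i.d. draws from $\frac1n\sum_iM_{x_i}$. Set
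$$J=\lceil6000\lambda^2\ln(2nk)\rceil,\qquad\mu=\frac{n}{8\lambda J}.$$

**Lemma 2.** *Assume $n\ge16\lambda^2J\ln(4n)$. For any datasets $D=(x_i)$ and $D'=(x_i')$ of size $n$, let $\rho=\|\sum_i\phi_\mu(x_i)-\sum_i\phi_\mu(x_i')\|$. Then*
$$\min\big\{\mathrm{KL}(P_D\|P_{D'}),\ \mathrm{KL}(P_D\|\tilde P_{D'})\big\}\le J\rho^2+1/k .$$

*Proof.* The assumption gives $\mu\ge2\lambda$. Write $\Delta_j=\sum_i(r_{x_i}^{\otimes j}-r_{x_i'}^{\otimes j})$, so that $\rho^2=\sum_j\mu^{-j}\|\Delta_j\|^2$.

**Case 1: $\rho>1$.** Reveal the reports of $D$ in a uniformly random order and use the chain rule. By convexity, conditioning also on which records have already reported can only increase each term.

When $h$ records remain, they form a uniformly random $h$-subset, and the next report follows their average law. The squared $L^2(Q)$ distance between its density and that of $\frac1n\sum_iM_{x_i'}$ has expectation at most $\|\Delta_1\|^2/n^2+\lambda/h$. Since $\mathrm{KL}\le\chi^2$ and $\frac1n\sum_iM_{x_i'}\ge Q/\lambda$,
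$$\mathrm{KL}(P_D\|\tilde P_{D'})\le\frac{\lambda\|\Delta_1\|^2}{n}+\lambda^2(1+\ln n)\le\rho^2+\lambda^2(1+\ln n)\le J\rho^2 .$$

**Case 2: $\rho\le1$.** We expand the quotient of the two generating functions, and then convert the expansion into a density.

*Step 1: the quotient series.* Let $A=\sum_lA_l$ be a formal series in commuting variables $R_1,\dots,R_n,R_1',\dots,R_n'$, with $A_l$ homogeneous of degree $l$. Let $A_l(r)\in\mathcal H^{\otimes l}$ be the result of substituting $r_{x_i}$ and $r_{x_i'}$, using the symmetrized tensor product. Define
$$|A|_\tau=\sum_l\tau^l\|A_l(r)\| .$$
This seminorm is submultiplicative, because symmetrization is an orthogonal projection. Put $t=\sqrt{2\lambda J/n}$. Then $2t=\mu^{-1/2}$ and $t\sqrt\lambda\le1/2$.

Let $d_i=\phi_\mu(x_i)-\phi_\mu(x_i')$, so that $\sum_i\|d_i\|^2\le8\lambda n/\mu=64\lambda^2J$. We order the pairs $(x_i,x_i')$ by the classical greedy argument for rearranging vector sums. The centered vectors $d_i-\bar d$ sum to zero. At each step, some unused one therefore has nonpositive inner product with the current partial sum, and we take it next. All centered partial sums then have squared norm at most $64\lambda^2J$. Hence, for every $i$,
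$$\|d_1+\dots+d_i\|\le\rho+8\lambda\sqrt J\le9\lambda\sqrt J .$$

Define $W^{(i)}=\prod_{h\le i}(1+R_h)/(1+R_h')$, with $W^{(0)}=1$. The degree-$j$ part of its logarithm is $\frac{(-1)^{j-1}}j\sum_{h\le i}(R_h^j-R_h'^j)$. Cauchy–Schwarz and $\pi/\sqrt6<1.3$ give $|\log W^{(i)}|_{2t}\le1.3\,\|d_1+\dots+d_i\|$. Consequently
$$|W^{(n)}-1|_t\le e^{1.3\rho}-1\le3\rho,\qquad|W^{(i)}|_{2t}\le e^{12\lambda\sqrt J}\le e^{J/6}. \tag{6}$$

Let $W^{(i)}_{<J}$ be the part of degree below $J$. Since $(1+R_i)W^{(i-1)}=(1+R_i')W^{(i)}$,
$$E_i:=(1+R_i)W^{(i-1)}_{<J}-(1+R_i')W^{(i)}_{<J}=R_iW^{(i-1)}_{J-1}-R_i'W^{(i)}_{J-1}.$$
By (6),
$$|E_i|_t\le2t\sqrt\lambda\;2^{-(J-1)}e^{J/6}\le2e^{-J/2}. \tag{7}$$
Telescoping gives the polynomial identity
$$\prod_h(1+R_h)-\prod_h(1+R_h')=(W^{(n)}_{<J}-1)\prod_h(1+R_h')+\sum_iE_i\prod_{h<i}(1+R_h')\prod_{h>i}(1+R_h). \tag{8}$$

*Step 2: from polynomials to measures.* Identify a signed measure on histograms with its generating polynomial in variables $(z_y)_{y\in\mathcal Y}$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients, which is submultiplicative. Put $q=\sum_yQ(y)z_y$. Using a new variable $u$ to mark blanket reports, define
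$$g_x=\lambda^{-1}u+\sum_y\big(M_x(y)-\lambda^{-1}Q(y)\big)z_y .$$
Its coefficients are nonnegative and sum to one. Substitute $R_i=g_{x_i}/u-1$ and $R_i'=g_{x_i'}/u-1$ in (8), and multiply by $u^n$. This gives an identity of Laurent polynomials,
$$\prod_hg_{x_h}-G_0=(W^{(n)}_{<J}-1)\,G_0+\sum_iE_iG_i, \tag{9}$$
where $G_0=\prod_hg_{x_h'}$ and $G_i=u\prod_{h<i}g_{x_h'}\prod_{h>i}g_{x_h}$.

Let $\Theta$ be the linear map that deletes monomials with a negative power of $u$ and then sets $u=q$. It does not increase $\|\cdot\|_1$. It sends the left side of (9) to $P_D-P_{D'}$, and each $G_i$ to a probability measure.

**Claim.** *Let $G\in\{G_0,\dots,G_n\}$, and let $A$ be a polynomial of degree at most $J$ in the $R_i,R_i'$. Then $\Theta(AG)=f\cdot\Theta(G)+\nu$ for a function $f$ and a signed measure $\nu$ with*
$$\|f\|_{L^2(\Theta G)}\le|A|_t,\qquad\|\nu\|_1\le e^{-n/(8\lambda)}\|A\|_1 .$$
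*Here $\|A\|_1$ is taken after the substitution.*

To prove the claim, write $G=\sum_B\pi_Bu^BG^{[B]}(z)$, where each $G^{[B]}$ is a probability generating polynomial. The law $\pi$ stochastically dominates $\mathrm{Bin}(n,1/\lambda)$. By the Chernoff bound, the values $B<n/(2\lambda)$ have total mass at most $e^{-n/(8\lambda)}$. Their contribution is $\nu$.

For $B\ge n/(2\lambda)\ge J$, the product $u^BA$ has no negative powers of $u$. Setting $u=q$ turns $g_x-u$ into $\sum_yQ(y)r_x(y)z_y$. So $\Theta(u^BA)$ is the image, under forgetting the order, of the signed measure on $\mathcal Y^B$ whose density with respect to $Q^B$ is
$$f_B(y)=\sum_{l\le J}\binom Bl^{-1}\sum_{I\subset[B],\,|I|=l}A_l(r)(y_I).$$
The tensor $A_l(r)$ has mean zero in each argument, so different sets $I$ give orthogonal terms. Since $\binom Bl^{-1}\le(J/B)^l\le t^{2l}$, we get $\|f_B\|_{L^2(Q^B)}\le|A|_t$.

Now draw $B\sim\pi$, and then independently $y\sim Q^B$ and a histogram from $G^{[B]}$. The combined histogram has law $\Theta(G)$. Take $f$ to be the conditional expectation of $f_B(y)\mathbf 1\{B\ge n/(2\lambda)\}$ given this combined histogram. Jensen's inequality proves the claim.

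*Step 3: the divergence.* The series $W^{(i)}$ has coefficients in $\{0,\pm1\}$ and at most $(2n)^l$ monomials of degree $l$. Each substituted variable has $\|\cdot\|_1\le2$. So $W^{(n)}_{<J}-1$ and every $E_i$ have $\|\cdot\|_1\le(4n)^J$. By assumption, $e^{-n/(8\lambda)}(4n)^J\le e^{-J/2}$.

Apply the claim to the $n+1$ terms on the right of (9), and use (6) and (7). We obtain
$$\frac{P_D}{P_{D'}}=1+f+f',\qquad\mathbb E_{P_{D'}}f^2\le9\rho^2,\qquad\mathbb E_{P_{D'}}|f'|\le4ne^{-J/2}.$$

The function $\eta(z)=z\ln z-z+1$ is at most $(z-1)^2$, and also at most $|z-1|\max(1,\ln z)$. Use the first bound where $|f'|\le|f|$ and the second elsewhere. Since $P_D/P_{D'}\le\lambda^n$,
$$\mathrm{KL}(P_D\|P_{D'})=\mathbb E_{P_{D'}}\,\eta(P_D/P_{D'})\le36\rho^2+8\lambda n^2e^{-J/2}\le J\rho^2+1/k.\qquad\square$$

## D Proof of Theorem 2

Fix $V$ with $\dim V\le m$. We show that
$$\mathbf{Adv}^{\rm list}(n,k)\le p_V+7J\sqrt{\lambda m/n}. \tag{10}$$
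Averaging over the span $V$ of $m$ random features then replaces $p_V$ by $F(m,k)$.

We may assume $n>49\lambda J^2m$, since otherwise (10) is trivial. Then Lemma 2 applies, $m\le\mu$, and $\theta:=Jm/\mu=8\lambda J^2m/n\le1$.

**Reduction to information.** The list game can be generated as follows. Draw $Z_1,\dots,Z_{2n}$ from $\mathcal D$, and give the client a uniformly random half, with indicator vector $s$. For a uniform index $i$, set $T=Z_i$ and $b=s_i$, and let the other entries form the list.

Condition on $Z$ from now on. Let $\mathbf Y$ denote the $k$ histograms. Let $\alpha_i$ be the total variation distance between the laws of $\mathbf Y$ given $s_i=1$ and given $s_i=0$. The advantage is at most $\frac1{2n}\sum_i\alpha_i$, and Pinsker's inequality gives $\alpha_i^2\le2I(s_i;\mathbf Y)$.

Let $U=\{i:k\operatorname{dist}^2(\phi_m(Z_i),V)<1\}$ and $O=(s_i)_{i\notin U}$. From $\binom{2n}n\ge4^n/(2n+1)$ we get $H(s\mid O)\ge|U|\ln2-\ln(2n+1)$. Therefore
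$$\sum_{i\in U}I(s_i;\mathbf Y)\le|U|\ln2-H(s\mid\mathbf Y,O)\le I(s;\mathbf Y\mid O)+\ln(2n+1). \tag{11}$$

**Revealing the noisy feature sum.** Work in the finite-dimensional space spanned by $V$ and the $\phi_m(Z_i)$. Put
$$\xi=\sqrt{\theta k}\sum_{i\in U}s_i\phi_m(Z_i),\qquad\Gamma=\theta k\sum_{i\in U}\phi_m(Z_i)\phi_m(Z_i)^\top,\qquad\Psi=\ln\det(I+\Gamma).$$
The trace of $\Gamma$ is at most $2nk$, and its trace on $V^\perp$ is at most $2n\theta$. Fischer's determinant inequality gives
$$\Psi\le m\ln(1+2nk)+2n\theta\le17\lambda J^2m .$$

Let $N$ be $\xi$ plus independent standard Gaussian noise. Given $O$, the vector $(s_i)_{i\in U}$ indicates a uniform subset of fixed size, so its covariance is at most $I$. Hence $\operatorname{Cov}(\xi\mid O)\preceq\Gamma$, and the Gaussian entropy bound gives $I(s;N\mid O)\le\Psi/2$.

Let $s'$ be a conditionally independent copy of $s$ given $(O,N)$, with corresponding vector $\xi'$. The conditional mean is at least as accurate as the best linear estimator, so
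$$\mathbb E\|\xi-\xi'\|^2=2\,\mathbb E\|\xi-\mathbb E[\xi\mid O,N]\|^2\le2\operatorname{tr}\Gamma(I+\Gamma)^{-1}\le2\Psi .$$

**What the histograms add.** Let $D$ and $D'$ be the datasets selected by $s$ and $s'$. They agree outside $U$. Passing from $\phi_m$ to $\phi_\mu$ multiplies the component of order $j$ by $(m/\mu)^{j/2}$. So the quantity $\rho$ of Lemma 2 satisfies $kJ\rho^2\le\|\xi-\xi'\|^2$.

Mutual information is at most the expected divergence from any fixed reference law. Given $(O,N)$, use the reference $\frac12P_{D'}^{\otimes k}+\frac12\tilde P_{D'}^{\otimes k}$ and average over $s'$. By Lemma 2,
$$I(s;\mathbf Y\mid O,N)\le\ln2+k\,\mathbb E\min\big\{\mathrm{KL}(P_D\|P_{D'}),\mathrm{KL}(P_D\|\tilde P_{D'})\big\}\le2+2\Psi .$$
Thus $I(s;\mathbf Y\mid O)\le2+\frac52\Psi$. By (11),
$$\sum_{i\in U}\alpha_i^2\le5\Psi+4+2\ln(2n+1)\le98\lambda J^2m .$$
By Cauchy–Schwarz, the indices in $U$ contribute at most $7J\sqrt{\lambda m/n}$ to the advantage. The expected fraction of indices outside $U$ is $p_V$. This proves (10). $\square$

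## E Proof of Theorem 3

### E.1 Arbitrary distributions

The server will simulate many additional challenges. The unknown records have too little entropy to matter for all of them.

Put $\delta=(1440\lambda nH/m)^{1/7}$. We prove $\mathbf{Adv}(n,k)\ge F(m,k)-4\delta$, so we may assume $\delta<1/4$. Let $N=\lceil nH/\delta^4\rceil$ and $\ell=2N+n-2$. Then $\ell\le3N$ and $m\ge720\lambda N/\delta^3$.

**Reliably exposed records.** Let
$$A=\{x:\Pr[kv_m(x;X_1,\dots,X_m)\ge1]\ge\delta\},$$
so that $\mathcal D(A)\ge F(m,k)-\delta$. A point far from the span of a list is far from the span of each sublist. A list of length $m$ contains at least $\delta^{-3}$ disjoint sublists of length $\ell$. Hence, for $x\in A$,
$$\Pr[kv_m(x;X_1,\dots,X_\ell)\ge1]\ge\delta^{\delta^3}\ge1-\delta^2 .$$

**An auxiliary experiment.** Independently draw $n-1$ background records $B$, pairs of records $Z=(Z_i^0,Z_i^1)_{i\le N}$, and fair bits $b_1,\dots,b_N$. Let $\mathbf Y$ be the $k$ histograms of the dataset consisting of $B$ and all the $Z_i^{b_i}$. This dataset has at most $2N$ records.

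Given $(\mathbf Y,Z,B)$, run $\mathcal A_{\sf Mom}$ with target $Z_i^1$ and the other $\ell$ records as its list. By (5), the event "$Z_i^1\in A$ and the guess of $b_i$ is wrong" has probability at most $2\delta^2$.

Put $O_i=(\mathbf Y,Z,b_1,\dots,b_{i-1})$. The chain rule gives $\sum_iI(b_i;B\mid O_i)\le H(B)\le nH$. Fix $i$ with $I(b_i;B\mid O_i)\le\delta^4$. In the attack, replace $B$ by a fresh draw from its conditional law given $O_i$. By Pinsker's inequality, the law of $(O_i,b_i,B)$ moves by at most $\delta^2$ in total variation. We obtain a rule that uses only $O_i$, and for which the event above has probability at most $3\delta^2$.

**Back to the game.** One can simulate $O_i$ from $(Z_i^0,Z_i^1)$ and the histograms of the $n$ records $(Z_i^{b_i},B)$, by adding simulated reports for the other pairs.

Let $\Pi_x$ be the law of the $k$ histograms of $(x,B)$, averaged over $B$, and let $\bar\Pi=\mathbb E_x\Pi_x$. The least error in distinguishing $\Pi_x$ from $\Pi_{x'}$ is $\frac12\sum\min(\Pi_x,\Pi_{x'})$. Therefore
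$$\mathbb E_{x,x'}\Big[\mathbf 1_A(x)\sum\min(\Pi_x,\Pi_{x'})\Big]\le6\delta^2 .$$
With $e_x=\min(1,\Pi_x/\bar\Pi)$, we have $\min(\Pi_x,\Pi_{x'})\ge\bar\Pi\,e_xe_{x'}$. Restricting $x'$ to $A$ and applying Jensen's inequality gives
$$\big(\mathbb E_x[\mathbf 1_A(x)\,\mathbb E_{\bar\Pi}e_x]\big)^2\le6\delta^2 .$$
Finally, $\mathbb E_{\bar\Pi}e_x=1-\mathrm{TV}(\Pi_x,\bar\Pi)$, so
$$\mathbf{Adv}(n,k)=\mathbb E_x\mathrm{TV}(\Pi_x,\bar\Pi)\ge\mathcal D(A)-\sqrt6\,\delta\ge F(m,k)-4\delta.\qquad\square$$

### E.2 Symmetric instances

Write $\phi=\phi_m$, $\Sigma=\mathbb E\,\phi(X)\phi(X)^\top$ and $\tau=1/(km)$. Each symmetry induces an isometry of the span of the features that commutes with $\Sigma$. So $\langle\phi(x),(\Sigma+\tau I)^{-1}\phi(x)\rangle$ does not depend on $x$. It equals its mean, $h=\operatorname{tr}\Sigma(\Sigma+\tau I)^{-1}$.

Take $m+1$ independent records and let $S=\sum_i\phi(X_i)\phi(X_i)^\top$. Suppose $\phi(X_i)$ has squared distance $v$ from the span of the other features. The Sherman–Morrison formula gives
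$$\langle\phi(X_i),(S+I/k)^{-1}\phi(X_i)\rangle\ge\frac{kv}{1+kv}.$$
Sum over $i$, and use the concavity of $S\mapsto\operatorname{tr}S(S+I/k)^{-1}$:
$$\tfrac12(m+1)F(m,k)\le\mathbb E\operatorname{tr}S(S+I/k)^{-1}\le\tfrac{m+1}m\,h .$$
Thus $h\ge mF(m,k)/2$.

The server takes $w=(\Sigma+\tau I)^{-1}\phi(T)$, for which
$$\langle w,\phi(T)\rangle=\langle w,\Sigma w\rangle+\tau\|w\|^2=h .$$
Let $c=\mathbb E_X\langle w,\phi(X)\rangle$, so that $c^2\le h$. For either value of $b$, the quantity $\sum_i\langle w,\phi(X_i)\rangle-nc-bh$ has second moment at most $nh$. By Lemma 1(b), the estimator $\hat S(w)$ has mean squared error at most $90\lambda nh$. So $\hat S(w)-nc$ estimates $bh$ with mean squared error at most $110\lambda nh$. Thresholding at $h/2$ errs with probability at most $440\lambda n/h$. $\square$

## F Proof of Theorem 4

Take $Q=\mathbb E_XM_X$. For $A\subset[d]$ write $x^A=\prod_{c\in A}x_c$, and set
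$$N_l=\binom dl,\qquad S_l=\sum_{i=1}^n\sum_{|A|=l}T^AX_i^A .$$
By orthonormality of the characters, $\mathbb E(S_l-bN_l)^2\le nN_l$ for $l\ge1$.

Suppose an estimator of $S_l$ is unbiased given $(T,b,D)$ and has expected conditional variance $\zeta$. Thresholding it at $N_l/2$ errs with probability at most
$$4n/N_l+4\zeta/N_l^2. \tag{12}$$
For fixed $l>a$, the first term tends to zero.

**Part 1.** The coordinates $\psi_c$ of the decoder lie in $\mathcal H$. They satisfy $\langle\psi_c,r_x\rangle=x_c$ and $\sum_c\|\psi_c\|^2\le\sigma^2d^2$. Let $\psi_A$ be the symmetrized tensor product of $(\psi_c)_{c\in A}$, and put $K_T=\sum_{|A|=j}T^A\psi_A$. Then $\sum_i\langle K_T,r_{X_i}^{\otimes j}\rangle=S_j$, and
$$\mathbb E_T\|K_T\|^2=\sum_{|A|=j}\|\psi_A\|^2\le(\sigma^2d^2)^j .$$
By Lemma 1(a), $\bar U_j(K_T)$ is unbiased with $\zeta\le(2j/k)(11\lambda\sigma^2nd^2)^j$. Since $N_j\ge(d/j)^j$, the second term of (12) is $O(n^j/k)$.

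By the polarized Newton identities, this estimator is computed from the $O(d^j)$ gradient entries $\sum_i\prod_{c\in A}\psi_c(Y_i)$ with $|A|\le j$.

**Part 2.** The decoder $\psi(c,y)=(d/\beta)\,y\,e_c$ shows accuracy. The functions $r_x(c,y)=\beta x_cy$ lie in a space of dimension $d$. Let $V$ be the direct sum of its tensor powers of orders $1,\dots,j-1$, and take $m=\lfloor n/\ln^3n\rfloor$.

Since $a>j-1$, we have $\dim V\le2d^{j-1}\le m$ for large $d$. For every $x$,
$$k\operatorname{dist}^2(\phi_m(x),V)\le2k(\lambda/m)^j=O(\ln^{-j}n).$$
So $p_V=0$ for large $d$, and Theorem 2 bounds the advantage by $O(\ln^{-1/2}n)$.

**Part 3.** We use the following fact (O'Donnell, 2014, §5.3). For fixed odd $l$, the level-$l$ Fourier coefficients of majority on $d$ bits share one value $\gamma_l$, and $N_l\gamma_l^2$ converges to a positive constant as $d\to\infty$.

For $Y\sim M_x$ and $|A|=l$, we have $\mathbb E\,Y^A=\beta\gamma_lx^A$. The case $l=1$ shows that $\psi(y)=y/(\beta\gamma_1)$ is an $O(1/\beta)$-accurate decoder.

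Now fix an odd $l>a$, and put
$$f_T(y)=(\beta\gamma_l)^{-1}\sum_{|A|=l}T^Ay^A .$$
By Lemma 1(a), $\bar U_1(f_T)$ is unbiased for $S_l$, with $\zeta\le11\lambda nN_l/(k\beta^2\gamma_l^2)$. The second term of (12) is therefore $O(n/k)$. $\square$
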